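# Under Feedback, Detecting a Change in a Gaussian Process Model on a Connected Domain Is Nearly as Hard as Relearning It

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online regression with reusable models relies on a test of whether a stored model still fits the data. For inputs fixed in advance, such a test can be much cheaper than learning a new model. We show that this advantage essentially disappears when inputs may depend on past outputs. Both costs are measured by cumulative squared error over $T$ rounds, under Gaussian noise of known variance. Consider any continuous kernel on a compact path-connected domain whose reproducing kernel Hilbert space has dimension at least two and contains a strictly positive function. For changes in its unit ball, the minimax costs of detection and learning agree up to a factor $O(\log\log T)$. For Matérn and Gaussian kernels on a cube, they agree up to constants. The equivalence extends, up to logarithmic factors and a cap at $\sqrt T$, to every bounded, symmetric, convex and uniformly Hölder class on a cube that contains a strictly positive function. For Matérn kernels we also determine how much the cost of detection falls when the detector takes up to $T$ private measurements at locations chosen in advance.

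**Index Terms**—Gaussian Processes, Changepoint Detection, Adaptive Inputs, Minimax Testing

## I. INTRODUCTION

Many prediction and control systems keep a Gaussian Process (GP) model of an environment that may change abruptly. Such a system must repeatedly decide whether its current model, or one retrieved from memory, is still correct. Its inputs are seldom independent of its measurements, because a controller chooses where to operate according to what it has observed.

Grande, Walsh, Chowdhary, Ferguson and How [1] address this setting with the GP-NBC algorithm, which treats detection, regression and reuse as separate tasks and is analyzed under adversarial inputs. GP-NBC fits a candidate GP to recent data and compares it with the working model by a likelihood ratio test (LRT). In effect, it detects a change by learning it. Classical theory suggests that this is wasteful. With fixed inputs, a signal with $N$ degrees of freedom costs squared error of order $N$ to learn, but it can be detected once its energy reaches order $\sqrt N$ [2], [3]. Whether the same saving exists under feedback determines how much a dedicated detector can gain over a regression algorithm.

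This paper shows that, in the worst case over input policies, almost none of the saving remains. The cause is the connectedness of the input domain, and no particular form of smoothness is involved. All results assume Gaussian noise of known variance. The contributions are as follows.

1. For every continuous kernel satisfying the conditions in the abstract, detection and learning have the same minimax cost up to $O(\log\log T)$ (Theorem 2). An LRT built on the GP posterior mean is therefore nearly optimal. For Matérn and Gaussian kernels on a cube, the costs agree up to constants (Corollary 1).
2. For every bounded, symmetric, convex and uniformly Hölder class on a cube that contains a strictly positive function, the cost of detection is the smaller of $\sqrt T$ and the cost of learning, up to $O(\log^5T)$ (Theorem 3).
3. Measurements hidden from the policy can make detection cheaper again. We give a detector that uses them, for any continuous kernel, and find the optimal rate for Matérn kernels when $m\le T$ locations are fixed in advance (Theorem 4).

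The lower bounds need no secret adversary. They use a deterministic policy that does not know the change and may be disclosed to the detector. The policy simply steers the predicted output to the value that the stored model expects.

## II. PRELIMINARIES

This section defines the two costs, reviews related work, and records the upper bounds.

### A. Problem Definition

Let $U$ be a compact path-connected metric space. After the stored model is subtracted, the observations are

$$y_t=f(x_t)+\xi_t,\qquad t=1,\dots,T,$$

where the $\xi_t$ are independent $\mathcal N(0,1)$ variables and $f$ is the change. The stored model is correct when $f=0$. A *policy* chooses $x_t\in U$ from the earlier observations and independent randomness. The error incurred by keeping the stored model is

$$E_T(f)=\sum_{t=1}^T f(x_t)^2 .$$

**Assumption 1** The class $\mathcal F\subset C(U)$ of possible changes is convex and symmetric, and $\|f\|_\infty\le1$ for all $f\in\mathcal F$. It contains a function $w$ with $w\ge w_0>0$ on $U$.

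**Definition 1** A detector, possibly randomized, sees all $T$ observations and decides whether to raise an alarm. It *achieves* $\rho$ if, for every policy and every $f\in\mathcal F$,

$$\Pr\nolimits_0\{\text{alarm}\}\le0.1,\qquad \Pr\nolimits_f\{\text{no alarm and }E_T(f)\ge\rho\}\le0.1 .$$

The **detection cost** $\rho_T$ is the infimum of the achievable $\rho$. The same quantity for inputs fixed in advance is denoted $\rho_T^\circ$.

**Definition 2** The **learning cost** is

$$R_T=\inf_{\hat\mu}\ \sup_{f\in\mathcal F,\ \text{policy}}\ \mathbb E\sum_{t=1}^T(\hat\mu_t-f(x_t))^2,$$

where the prediction $\hat\mu_t$ depends on $x_t$ and the earlier observations.

The detector is given the exact stored model and the only possible changepoint. Our lower bounds therefore also apply when these are unknown, or when the alarm must be raised sequentially. We use squared error throughout, whereas [1] counts errors above a tolerance.

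Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\mathcal F$ but not on $T$, and $\asymp$ denotes equality up to such constants. Note that

$$\rho_T\ge w_0^2. \tag{1}$$

Indeed, the change $w/\sqrt T$ has $E_T\ge w_0^2$, and by Pinsker's inequality its data law is within total variation $1/2$ of the null law.

### B. Related Work

The gap between nonparametric testing and estimation goes back to Ingster [2]. Baraud [3] gives nonasymptotic rates for ellipsoids, and Ingster and Sapatinas [4] treat multivariate regression. These results concern designs that do not react to the outputs. The GP changepoint test of Avanesov [5], like that of [1], is analyzed for changes that exceed the error of a fitted model.

For adaptive inputs, confidence sets are known whose squared radius scales with the information gain [6], [7]. The closest work to ours shows that this scaling can be necessary. Khamaru et al. [8] treat linear regression, and Lattimore [9] treats linear and kernel regression in continuous time. Hu and Simchi-Levi [10] treat pointwise intervals around the GP mean, for the sum of a linear kernel and a periodic Sobolev kernel. These constructions reserve a linear coordinate and use it to offset what has been learned about the other coordinates.

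We take from this line of work the idea of cancelling a posterior mean through the choice of input. What is new here is that no reserved coordinate or specially built kernel is needed: the cancellation can be carried out inside every model covered by our assumptions. Our bounds hold for all detectors and concern error on the realized inputs. They do not settle the pointwise question left open in [10].

The policy resembles a self-tuning regulator [11], and it is classical that feedback can obstruct identification [12]. The private measurements of Section V-B play a role similar to watermarking in secure control [13].

### C. Gaussian Processes

Let $k$ be a nonzero continuous kernel with $k(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. By a *GP model* we mean that $\mathcal F$ is the unit ball of $\mathcal H$. For a probability measure $\nu$ on $U$, let $C_\nu=\int\phi\otimes\phi\,d\nu$. For $u>0$, define

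$$G(u)=\max_\nu\log\det(I+uC_\nu),\qquad D(u)=\operatorname{tr}\big[uC_{\nu_u}(I+uC_{\nu_u})^{-1}\big],$$

where $\nu_u$ is a maximizer. One exists because $\nu\mapsto C_\nu$ is continuous from the weak topology to the trace norm.

The function $G$ is a version of the maximal information gain [14], and $D$ is an effective dimension. Since $\operatorname{tr}C_\nu\le1$ and $\log(1+u\lambda)$ is convex in $\log u$,

$$D(u)\le G(u)\le u,\qquad G(u)-G(v)\le D(u)\log(u/v)\quad(0<v<u). \tag{2}$$

Let $u_*$ solve $u_*G(u_*)=T$, and put

$$\Gamma_T=G(u_*)=T/u_* .$$

Then $\Gamma_T\le\sqrt T$, $\Gamma_T\to\infty$, and $\Gamma_T\asymp\inf_u\{T/u+G(u)\}$.

### D. Hypothesis Testing

Any online predictor yields the LRT statistic

$$L=\sum_{t=1}^T\big(\hat\mu_ty_t-\hat\mu_t^2/2\big). \tag{3}$$

The following upper bounds use standard arguments and are proved in Appendix A.

**Lemma 1** For every class, $\rho_T\le C\min\{1+R_T,\sqrt T\}$. The first bound is achieved by thresholding (3).

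**Lemma 2** For a GP model with $\Gamma_T\ge1$, a GP posterior mean shows that $R_T\le4\Gamma_T$. Moreover,

$$\rho_T^\circ\le C\inf_{u>0}\big\{1+T/u+\sqrt{G(u)}\big\}. \tag{4}$$

The square root in (4) is the classical advantage of testing over learning.

## III. THE ZERO-TRACKING ALGORITHM

The policy hides a random change of the form

$$f_\theta=a\big(g+\langle\theta,h\rangle\big),\qquad\theta\sim\mathcal N(0,I_N). \tag{5}$$

The known function $g$ forces the posterior mean to change sign along many paths. The random part keeps the value of $f_\theta$ uncertain at the resulting zeros.

**Definition 3** Let $0<b\le1$. A **crossing system** of size $N$ and margin $b$ consists of continuous functions $g:U\to\mathbb R$ and $h:U\to\mathbb R^N$, and paths $P_1,\dots,P_N$ in $U$, such that:

- $\|h(x)\|\le1$ and $h_i(x)\ge b$ for all $x$ on $P_i$;
- $g\ge20$ at one end of $P_i$ and $g\le-20$ at the other.

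The paths may intersect, and the functions $h_i$ need not have disjoint supports. Under any policy, the posterior of $\theta$ after $t$ rounds is Gaussian, with covariance and mean

$$\Sigma_t=\Big(I+a^2\sum_{j\le t}h(x_j)h(x_j)^{\mathsf T}\Big)^{-1},\qquad\hat\theta_t=a\Sigma_t\sum_{j\le t}h(x_j)\big(y_j-ag(x_j)\big). \tag{6}$$

Write $\mu_t=a(g+\langle\hat\theta_t,h\rangle)$ and $\sigma_t^2=a^2h(x_t)^{\mathsf T}\Sigma_{t-1}h(x_t)$.

---

**Algorithm 1** Zero Tracking

1. **Input:** a crossing system and an amplitude $a$. Mark every path as live.
2. **For** $t=1,\dots,T$:
   - Permanently retire each path that has an endpoint $z$ with $|\langle\hat\theta_{t-1},h(z)\rangle|\ge20$.
   - If a live path remains, take the next one in cyclic order, and let $x_t$ be the first zero of $\mu_{t-1}$ along it.
   - Otherwise, let $x_t$ be the starting point of $P_1$.
   - Observe $y_t$ and update (6).

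---

On a live path, $\mu_{t-1}$ has opposite signs at the two ends, so the required zero exists. The algorithm is a function of the observations alone, and it runs in the same way when $f=0$.

## IV. THEORETICAL ANALYSIS

Section IV-B shows that Algorithm 1 hides a large error whenever a large crossing system is available. Section IV-C constructs such systems from connectedness. Sections IV-D and IV-E match their size to the learning cost.

### A. Motivation

Under the prior (5), the next output has conditional law $\mathcal N(\mu_{t-1}(x_t),1+\sigma_t^2)$. At a zero of $\mu_{t-1}$, its KL divergence from the null law is at most $\sigma_t^4/4$, while the conditional expectation of $f_\theta(x_t)^2$ is $\sigma_t^2$. For small amplitudes, error therefore accumulates much faster than evidence.

The difficulty is to keep finding zeros at which the variance is large. For Sobolev spaces this can be arranged with disjoint bumps. A general model has no such functions; for example, every function in the Gaussian kernel's space is analytic. We will instead draw $g$ at random and use the fact that a random hyperplane cuts a short curve with constant probability.

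### B. Analysis of the Policy

**Lemma 3** Run Algorithm 1 with a crossing system of size $N\le T$ and margin $b$, and with $0<a\le T^{-1/4}$. Put $\Lambda=N\log(1+Ta^2/N)$.

(i) The law of the data under the prior (5) is within total variation $0.37$ of its law under $f=0$.

(ii) With probability at least $0.98$, $E_T(f_\theta)\ge c_b\Lambda$, where $c_b>0$ depends only on $b$.

*Proof:* For an endpoint $z$, the process $\langle\hat\theta_t,h(z)\rangle$ is a martingale with second moment at most one. By Kolmogorov's inequality, each path is retired with probability at most $2/400$. Let $\mathcal A$ be the event that at least $N/2$ paths stay live throughout. Markov's inequality gives $\Pr(\mathcal A)\ge0.99$.

For (i), consider the auxiliary law that draws $y_t$ from $\mathcal N(0,1+\sigma_t^2)$ while a live path remains, and from $\mathcal N(0,1)$ afterwards. It is within total variation $0.01$ of the law under the prior. Since $\sigma_t^2\le a^2$, its KL divergence from the null law is at most

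$$\mathbb E\sum_t\tfrac12\big(\sigma_t^2-\log(1+\sigma_t^2)\big)\le Ta^4/4\le1/4 .$$

Pinsker's inequality gives a total distance of at most $0.01+\sqrt{1/8}<0.37$.

For (ii), the matrix determinant lemma and the bound $\|h(x_t)\|\le1$ give

$$\sum_t\log(1+\sigma_t^2)=\log\det\Big(I+a^2\sum_th(x_t)h(x_t)^{\mathsf T}\Big)\le\Lambda. \tag{7}$$

As $\sigma_t^2\le1$, it follows that $\sum_t\sigma_t^2\le2\Lambda$ always.

We next bound (7) from below on $\mathcal A$. Let $\mathcal I$ index the paths that stay live. Split time into $n=\lfloor T/N\rfloor\ge T/(2N)$ windows of length $N$. Each window contains an input on every $P_i$ with $i\in\mathcal I$. For window $j$, choose one such input per path, and let $H_j$ be the $N\times|\mathcal I|$ matrix of their feature vectors $h(x)$.

The singular values of $H_j$ sum to at least $b|\mathcal I|$, because the column for $P_i$ has $i$th entry at least $b$. Their squares sum to at most $|\mathcal I|$. If $r$ of them are at least $b/2$, then

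$$b|\mathcal I|\le b|\mathcal I|/2+\sqrt{r|\mathcal I|},$$

so $r\ge b^2N/8$. By monotonicity and concavity of $\log\det$,

$$\sum_t\sigma_t^2\ge\frac1n\sum_{j=1}^n\log\det\big(I+a^2nH_jH_j^{\mathsf T}\big)\ge\frac{b^2N}8\log\Big(1+\frac{b^2}8\cdot\frac{Ta^2}N\Big)\ge\frac{b^4\Lambda}{64}.$$

It remains to pass from variance to error. Given the past, $f_\theta(x_t)$ is Gaussian with variance $\sigma_t^2$. Hence $|f_\theta(x_t)|<\eta\sigma_t$ has conditional probability at most $\eta$, and

$$B=\sum_t\sigma_t^2\,\mathbf 1\{|f_\theta(x_t)|<\eta\sigma_t\}$$

has expectation at most $2\eta\Lambda$. Take $\eta=b^4/25600$. Then $B\le b^4\Lambda/128$ with probability at least $0.99$. On the intersection of this event with $\mathcal A$,

$$E_T(f_\theta)\ge\eta^2\Big(\sum_t\sigma_t^2-B\Big)\ge\eta^2b^4\Lambda/128 .\qquad\blacksquare$$

For a lower bound, it suffices that $f_\theta$ lie very close to $\mathcal F$. Let $\|\cdot\|_+$ be the norm on $C(U)$ given by the Minkowski functional of

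$$\mathcal F+\{e\in C(U):\|e\|_\infty\le1/(100T)\}.$$

For a GP model, $\|f\|_+\le\|f\|_{\mathcal H}$.

**Lemma 4** Suppose Assumption 1 holds. In the setting of Lemma 3, if $\mathbb E\|f_\theta\|_+^2\le0.01$, then $\rho_T\ge c\Lambda$, where $c$ depends only on $b$ and $w_0$.

*Proof:* If $c_b\Lambda<0.01$, use (1). Otherwise, take any detector with false alarm probability at most $0.1$. Under the prior and Algorithm 1, the event

$$\{\text{no alarm},\ E_T(f_\theta)\ge c_b\Lambda,\ \|f_\theta\|_+<1\}$$

has probability at least $0.9-0.37-0.02-0.01=0.5$. Fix a $\theta$ for which its conditional probability is at least $0.5$, and choose $f\in\mathcal F$ with $\|f-f_\theta\|_\infty\le1/(100T)$.

Replacing $f_\theta$ by $f$ changes the data law by at most $0.01$ in total variation, by Pinsker's inequality. On any input sequence it changes $\sqrt{E_T}$ by at most $0.01$. Thus, under $f$, the detector is silent while $E_T(f)\ge c_b\Lambda/2$ with probability at least $0.49$. ■

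### C. Construction of Crossing Systems

The next lemma needs only a Gaussian random function of moderate norm whose values at $n$ points are close to independent. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Lemma 5** Suppose Assumption 1 holds. Let $n\ge2$ and $S\ge1$, and suppose that a continuous $\psi:U\to\mathbb R^n$ and points $z_1,\dots,z_n$ satisfy

$$\|\psi(z_i)-e_i\|\le\tfrac14\ \text{ for all }i,\qquad\mathbb E\|\langle\zeta,\psi\rangle\|_+^2\le S^2\ \text{ for }\zeta\sim\mathcal N(0,I_n). \tag{8}$$

Then there is a crossing system of size $N\in[cn,n]$ and margin $w_0^2/3$, with $\|g\|_+\le CS$ and $\mathbb E\|\langle\theta,h\rangle\|_+^2\le S^2$. The constants depend only on $w_0$.

*Proof:* We first construct the paths. Put $\chi_i(x)=\psi(x)w(z_i)/w(x)$, and follow a path from $z_i$ to some $z_j$ with $j\ne i$.

The vector $\chi_i(z_j)$ is a positive multiple of $\psi(z_j)$, so its $j$th coordinate exceeds its $i$th. The reverse holds for every vector within distance $1/2$ of $e_i$. Hence $\|\chi_i(z_j)-\psi(z_i)\|>1/4$, and the path has a first point $z_i'$ at which

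$$\|\chi_i(z_i')-\psi(z_i)\|=1/4 .$$

Let $P_i$ be the part of the path from $z_i$ to $z_i'$. On $P_i$ we have $\|\chi_i-e_i\|\le1/2$, and therefore

$$\psi_i\ge w_0/2,\qquad\|\psi\|\le3/(2w_0). \tag{9}$$

We now choose $g$. Let $g_0=\langle\zeta,\psi\rangle+\zeta_0w$, where $\zeta_0\sim\mathcal N(0,1)$ is independent of $\zeta$. The values of $g_0/w$ at the ends of $P_i$ are $q+\zeta_0$ and $q'+\zeta_0$, where

$$q=\langle\zeta,\psi(z_i)\rangle/w(z_i),\qquad q'=\langle\zeta,\chi_i(z_i')\rangle/w(z_i).$$

The difference $q-q'$ has standard deviation at least $1/4$. Each of $q,q'$ has standard deviation at most $3/(2w_0)$. With probability at least $1/2$, therefore, $|q-q'|\ge1/16$ and $|q|,|q'|\le3/w_0$.

Given such values, $-\zeta_0$ falls in the middle third of the interval between $q$ and $q'$ with probability bounded below in terms of $w_0$. In that case $g_0$ has opposite signs at the ends of $P_i$, with magnitude at least $w_0/48$ at both. Call a path with this property *crossed*. Each path is crossed with probability at least some $\kappa=\kappa(w_0)>0$.

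Let $N$ be the number of crossed paths. Since $\mathbb E\|g_0\|_+^2\le(S+1)^2\le4S^2$,

$$\mathbb E\Big[N-\frac{\kappa n}{8S^2}\|g_0\|_+^2\Big]\ge\frac{\kappa n}2 .$$

Fix a realization for which the bracket is at least $\kappa n/2$. Then $N\ge\kappa n/2$, and $N\le n$ gives $\|g_0\|_+^2\le8S^2/\kappa$.

Keep the crossed paths and set $g=960g_0/w_0$. Let $h$ consist of the corresponding coordinates of $(2w_0/3)\psi$. By (9), this is a crossing system of margin $w_0^2/3$. Discarding coordinates does not increase the second moment in (8), by Jensen's inequality. ■

Combining the lemmas gives the bound from which both equivalences follow.

**Theorem 1** Suppose Assumption 1 and (8) hold, with $2\le n\le T$ and $S\ge1$. Then

$$\rho_T\ge c\,n\log\Big(1+\frac{\min\{T/S^2,\sqrt T\}}n\Big),$$

where $c>0$ depends only on $w_0$.

*Proof:* Take the crossing system of Lemma 5 and $a^2=c'\min\{S^{-2},T^{-1/2}\}$. For a small enough $c'=c'(w_0)\le1$, we have $\mathbb E\|f_\theta\|_+^2\le0.01$. Apply Lemma 4, using $cn\le N\le n$ and $\log(1+c'x)\ge c'\log(1+x)$. ■

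### D. Gaussian Process Models

For a kernel, condition (8) can be extracted from the design that maximizes information gain. The first step is the Kiefer–Wolfowitz optimality argument [15].

**Lemma 6** Consider a GP model satisfying Assumption 1. If $1\le u\le T$ and $D(u)\ge400$, then

$$\rho_T\ge c\,D(u)\log\Big(1+\frac{\min\{T/u,\sqrt T\}}{D(u)}\Big). \tag{10}$$

*Proof:* Write $D=D(u)$, $\nu=\nu_u$ and $A=(I+uC_\nu)^{-1}$, and put $\Psi(x)=(u/D)^{1/2}A^{1/2}\phi(x)$.

Moving $\nu$ toward a point mass at $x$ changes $\log\det(I+uC_\nu)$ at rate $u\langle\phi(x),A\phi(x)\rangle-D$. By optimality this rate is nonpositive, so $\|\Psi(x)\|\le1$. Also,

$$M:=\int\Psi\otimes\Psi\,d\nu=uC_\nu A/D$$

has trace one and satisfies $M\preceq I/D$. In particular, $\|\Psi\|=1$ holds $\nu$-almost surely.

Draw $n_0=\lfloor D/100\rfloor$ points $z_i$ independently from $\nu$, and let $Q$ be the Gram matrix of the vectors $\Psi(z_i)$. For $i\ne j$, we have $\mathbb EQ_{ij}^2=\operatorname{tr}M^2\le1/D$. Some realization therefore satisfies $\|Q-I\|_F^2\le n_0/100$.

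Let $\lambda_j$ be the eigenvalues of $Q$. Since $\dim\mathcal H\ge D\ge n_0$, the polar decomposition gives orthonormal $v_1,\dots,v_{n_0}\in\mathcal H$ with

$$\sum_i\|\Psi(z_i)-v_i\|^2=\sum_j(\sqrt{\lambda_j}-1)^2\le\sum_j(\lambda_j-1)^2\le n_0/100 .$$

At least half of the indices satisfy $\|\Psi(z_i)-v_i\|\le1/4$. Keep these $n$ indices, so that $\max\{2,D/400\}\le n\le D\le T$, and define $\psi_i(x)=\langle v_i,\Psi(x)\rangle$.

The first condition in (8) holds because orthogonal projection does not increase distances. As an element of $\mathcal H$, the function $\psi_i$ equals $(u/D)^{1/2}A^{1/2}v_i$. Hence $\mathbb E\|\langle\zeta,\psi\rangle\|_{\mathcal H}^2\le nu/D\le u$. Apply Theorem 1 with $S^2=u$. ■

Each choice of $u$ hides the part of the information gain that arises at one range of scales. The main theorem follows because $O(\log\log T)$ ranges suffice.

**Theorem 2** Let $k$ be a continuous kernel with $k(x,x)\le1$ on a compact path-connected metric space. Suppose that $\dim\mathcal H\ge2$ and that $\mathcal H$ contains a strictly positive function. For the unit ball of $\mathcal H$ and all sufficiently large $T$,

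$$\frac{c\,\Gamma_T}{\log\log T}\ \le\ \rho_T\ \le\ C(1+R_T)\ \le\ C'\,\Gamma_T .$$

*Proof:* The upper bounds are Lemmas 1 and 2. Normalizing the positive function gives the $w$ of Assumption 1.

We first show that

$$\rho_T\ge c\log T. \tag{11}$$

Choose $f_1\in\mathcal H$ that is not a multiple of $w$, and a path whose ends have different values of $f_1/w$. Let $\bar q$ be the average of these two values. Take $h=w$, and let $g$ be a large fixed multiple of $f_1-\bar qw$. This is a crossing system of size one and margin $w_0$. For $a=T^{-1/4}$ and large $T$, Lemma 4 applies and gives (11).

Now write $\Gamma=\Gamma_T$ and assume $\Gamma\ge2$. Put $\ell_0=0$, $\ell_j=2^{j-1}$ for $j\ge1$, and $u_j=u_*e^{-\ell_j}$. Let $J$ be the first index with $u_J\le\Gamma/2$. For $j<J$,

$$1\le u_j\le T,\qquad e^{\ell_j}<2T/\Gamma^2\le T .$$

Thus $J\le C\log\log T$ and $\ell_J\le2\log T$. Since $\ell_{j+1}-\ell_j=\max\{1,\ell_j\}$, the inequalities (2) give

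$$\Gamma/2\le G(u_0)-G(u_J)\le\sum_{j<J}D(u_j)\max\{1,\ell_j\}. \tag{12}$$

The terms with $D(u_j)<400$ contribute at most $400\ell_J\le800\log T$. For any other term, $D(u_j)\le G(u_j)\le\Gamma$ implies

$$\frac{\min\{T/u_j,\sqrt T\}}{D(u_j)}\ge\min\Big\{e^{\ell_j},\frac{\sqrt T}\Gamma\Big\}\ge\frac{e^{\ell_j/2}}{\sqrt2}.$$

The logarithm in (10) is then at least $\max\{1,\ell_j\}/4$, so the term is at most $C\rho_T$. Together, (11) and (12) give $\Gamma\le C\rho_T\log\log T$. ■

Connectedness cannot be omitted. For the identity kernel on two points, $\Gamma_T\asymp\log T$. However, comparing the two running sums with an iterated logarithm boundary gives $\rho_T=O(\log\log T)$.

Theorem 2 also limits what can be certified about a reused model. Suppose that $\hat E$ is a 90% upper confidence bound for $E_T(f)$, valid for all changes and policies. Then under some policy, $\hat E\ge\rho_T/2$ with probability greater than $0.1$ *even when the stored model is exactly right*. Otherwise, raising an alarm when $\hat E\ge\rho_T/2$ would achieve $\rho_T/2$.

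### E. Convex Models

Theorem 1 does not require a Hilbert space. To apply it to a general convex class, we need a Gaussian random function that nearly fits inside the class and captures its learning cost. Two known results provide one.

Points $z_1,\dots,z_n$ are *$\epsilon$-shattered* if there are levels $r_i$ such that, for every $\tau\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\tau_i(f(z_i)-r_i)\ge\epsilon$ for all $i$. Let $\operatorname{fat}(\epsilon)$ be the largest size of such a set.

- **Covering bound** (Alon et al. [16]). For $0<\epsilon\le1$, the restriction of a $[-1,1]$-valued class to $M$ points has a supremum-norm cover of radius $C\epsilon$ and log-cardinality at most $C(1+\operatorname{fat}(\epsilon))\log^2(2M/\epsilon)$.
- **Rademacher projection** (Pisier [17]). Let $\Phi$ map $\{\pm1\}^n$ into a normed space of dimension at most $M$, let $\tau$ be uniform, and put $\Phi_i=\mathbb E[\tau_i\Phi(\tau)]$. Then $\mathbb E\|\sum_i\tau_i\Phi_i\|^2\le C\log^2(M+1)\,\mathbb E\|\Phi(\tau)\|^2$.

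The constants in both statements are absolute.

**Theorem 3** Let $U=[0,1]^d$ and let $\mathcal F$ satisfy Assumption 1. Suppose that $|f(x)-f(x')|\le K\|x-x'\|^\alpha$ for all $f\in\mathcal F$, with fixed $K,\alpha>0$. Then for $T\ge3$,

$$c\min\Big\{\frac{R_T}{\log^5T},\sqrt T\Big\}\le\rho_T\le C\min\{1+R_T,\sqrt T\}.$$

*Proof:* The upper bound is Lemma 1. For the lower bound, choose a grid $Y$ of at most $T^C$ points, so fine that moving to the nearest grid point changes each $f\in\mathcal F$ by at most $1/(100T^2)$. Let $n$ be the largest integer in $[1,T]$ with $\operatorname{fat}(\sqrt{n/T})\ge n$, or zero if there is none.

*Step 1: the learning cost is at most $C(n+1)\log^2T$.* If $n=T$, predict zero. Otherwise, $\operatorname{fat}(\sqrt{(n+1)/T})\le n$. The covering bound on $Y$ then gives a cover $\mathcal C$ of $\mathcal F$ on all of $U$, with radius $\delta\le C\sqrt{(n+1)/T}$ and $\log|\mathcal C|\le C(n+1)\log^2T$. Its members can be clipped to $[-1,1]$.

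As in [18], let $p_t$ be the Bayes predictive density for the uniform prior on $\mathcal C$, and let $\hat\mu_t$ be its mean. Let $p_t^*$ be the density of $\mathcal N(f(x_t),1)$. Comparing the mixture with the member of $\mathcal C$ nearest to $f$ gives, under any policy,

$$\mathbb E\sum_t\operatorname{KL}(p_t^*\|p_t)\le\log|\mathcal C|+T\delta^2/2 .$$

Both densities have second moment at most two. By the Cauchy–Schwarz inequality,

$$(f(x_t)-\hat\mu_t)^2\le8\int\big(\sqrt{p_t^*}-\sqrt{p_t}\big)^2\le8\operatorname{KL}(p_t^*\|p_t).$$

This proves the claim. If $n\le1$, the theorem now follows from (1), so assume $n\ge2$.

*Step 2: linear interpolation of the shattered points.* Put $\epsilon=\sqrt{n/T}$, and take $\epsilon$-shattered points $z_1,\dots,z_n$. Half the difference of the witnesses for $\tau$ and $-\tau$ is a function $f\in\mathcal F$ with $\tau_if(z_i)\ge\epsilon$ for all $i$.

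The convex hull of the resulting value vectors has support function at least $\epsilon\|\cdot\|_1$, so it contains $[-\epsilon,\epsilon]^n$. We may therefore choose $f_\tau\in\mathcal F$ with $f_\tau(z_i)=\epsilon\tau_i$ exactly. Define

$$\psi_i=\epsilon^{-1}\,\mathbb E_\tau[\tau_if_\tau].$$

Then $\epsilon\psi_i\in\mathcal F$ and $\psi(z_i)=e_i$.

*Step 3: the norm of the Gaussian function.* Let $\|\cdot\|_Y$ be the Minkowski functional of the restriction of $\mathcal F$ to $Y$. It is a norm on a space of dimension at most $|Y|$. Pisier's bound, applied to $\tau\mapsto f_\tau|_Y$, gives

$$\mathbb E\|\langle\tau,\psi\rangle\|_Y^2\le C\epsilon^{-2}\log^2T .$$

For Gaussian $\zeta$, condition on the magnitudes $|\zeta_i|$ and apply the contraction principle. Since $\mathbb E\|\zeta\|_\infty^2\le C\log T$,

$$\mathbb E\|\langle\zeta,\psi\rangle\|_Y^2\le C\epsilon^{-2}\log^3T .$$

If $\lambda>\|\langle\zeta,\psi\rangle\|_Y$, some $f'\in\lambda\mathcal F$ agrees with $\langle\zeta,\psi\rangle$ on $Y$. By the choice of $Y$ and because $n\le T$,

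$$\|\langle\zeta,\psi\rangle-f'\|_\infty\le\frac{\lambda+n\|\zeta\|_\infty/\epsilon}{100T^2}\le\frac{\lambda+\|\zeta\|_\infty/\epsilon}{100T}.$$

Hence $\|\langle\zeta,\psi\rangle\|_+\le\|\langle\zeta,\psi\rangle\|_Y+\|\zeta\|_\infty/\epsilon$, and (8) holds with $S^2=C(T/n)\log^3T$.

Theorem 1 now gives $\rho_T\ge c\min\{n/\log^3T,\sqrt T\}$. Combining this with Step 1 completes the proof. ■

After normalization, Theorem 3 covers Besov balls $B^s_{p,q}$ with $s>d/p$. It also covers symmetric convex hulls of uniformly bounded and uniformly Lipschitz dictionaries that include a constant, such as two-layer networks with bounded weights.

## V. APPLICATIONS

This section specializes the results to two standard kernels on $U=[0,1]^d$, and then examines a way to make detection cheaper.

### A. Matérn and Gaussian Kernels

We index a Matérn kernel by the order $s>d/2$ of its Sobolev space $\mathcal H=H^s(U)$. The Gaussian kernel, used in [1], is $\exp(-\|x-x'\|^2/2\vartheta^2)$. For large $u$, the known orders of their information gains are, respectively,

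$$G(u)\asymp u^{d/(2s)},\qquad G(u)\asymp\mathcal L(u):=\frac{(\log u)^{d+1}}{(\log\log u)^d}. \tag{13}$$

Appendix B includes a derivation for our definition of $G$.

**Corollary 1** For these kernels and large $T$, the costs are as in Table I.

**TABLE I.** Costs of detection and learning

| Kernel | Detection, fixed inputs | Detection, feedback | Learning |
|---|---|---|---|
| Matérn | $O(T^{d/(4s+d)})$ | $\Theta(T^{d/(2s+d)})$ | $\Theta(T^{d/(2s+d)})$ |
| Gaussian | $O(\sqrt{\mathcal L(T)})$ | $\Theta(\mathcal L(T))$ | $\Theta(\mathcal L(T))$ |

*Proof:* The upper bounds follow from (13) and Lemmas 1 and 2. It remains to prove $\rho_T\ge c\Gamma_T$, since Lemma 1 then bounds $R_T$ from below.

For the Matérn kernel, (2) and (13) give, for a large constant $C_0$,

$$D(u_*)\ge\frac{G(u_*)-G(u_*/C_0)}{\log C_0}\ge c\Gamma_T .$$

Apply (10) at $u=u_*$, where the logarithm is at least $\log2$.

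For the Gaussian kernel, take $u=\sqrt T$. By (2) with $v=1$,

$$c\,\mathcal L(T)/\log T\le D(u)\le C\mathcal L(T).$$

In particular $D(u)\to\infty$, and the logarithm in (10) is of order $\log T$. ■

### B. Private Audits

Suppose the detector also receives $y_j'=f(p_j)+\xi_j'$ at points $p_1,\dots,p_m$ that it fixes in advance. The new noises are independent $\mathcal N(0,1)$ variables. The policy may know the points, but it does not see these outputs. Let $\rho_{T,m}$ be the detection cost, optimized over the points. The error $E_T$ still counts only the $T$ inputs chosen by the policy.

**Theorem 4** For every GP model and $m\ge1$,

$$\rho_{T,m}\le C\Big(1+\sqrt{T\,G(m)/m}\Big).$$

For a Matérn kernel on $[0,1]^d$, large $T$, and uniformly over $1\le m\le T$,

$$\rho_{T,m}\asymp\min\Big\{T^{d/(2s+d)},\ T^{1/2}m^{-(2s-d)/(4s)}\Big\}. \tag{14}$$

*Proof:* Let $W=I+\sum_j\phi(p_j)\otimes\phi(p_j)$. Choose each $p_j$ to maximize the GP posterior variance given the earlier audit points. The maximal variance does not increase from one step to the next, so the determinant identity used in (7) gives

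$$\sup_x\langle\phi(x),W^{-1}\phi(x)\rangle\le2G(m)/m .$$

Define

$$\hat f=W^{-1}\sum_jy_j'\phi(p_j),\qquad Z=\sum_ty_t\phi(x_t),\qquad V=\langle Z,W^{-1}Z\rangle,$$

and put $\lambda^2=40TG(m)/m$. The detector raises an alarm if $V>\lambda^2$ or $\sum_ty_t\hat f(x_t)>2\lambda$.

Expanding $\hat f$ gives

$$\sum_ty_t\hat f(x_t)=E_T(f)+\sum_tf(x_t)\xi_t-\langle W^{-1}f,Z\rangle+\Xi .$$

Conditionally on the $T$ ordinary observations, $\Xi$ is centered Gaussian with variance at most $V$. This is where privacy is used. Also, $|\langle W^{-1}f,Z\rangle|\le\sqrt V$.

Under $f=0$, the terms of $Z$ are martingale differences, so $\mathbb EV\le\lambda^2/20$. The false alarm probability is thus at most $0.05+0.025$.

Under $f\in\mathcal F$, use (15) of Appendix A. Except with probability $0.05$, either $V>\lambda^2$ or

$$\sum_ty_t\hat f(x_t)\ge\tfrac34E_T(f)-8-3\lambda .$$

This proves the first claim. Together with $\rho_{T,m}\le\rho_T$, it gives the upper bound in (14).

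For the lower bound, fix any audit points and put

$$\ell=\big\lceil\max\{m^{1/(2s)},T^{1/(2s+d)}\}\big\rceil,\qquad N=\big\lfloor\sqrt{T\ell^{d-2s}}\big\rfloor .$$

For large $T$, we have $1\le N\le\min\{\ell^d,\sqrt T\}$, and $N$ has the order of the right side of (14). Partition $U$ into $\ell^d$ equal cubes, and select the $N$ cubes with the fewest audit points. Together they contain at most $Nm\ell^{-d}\le N\ell^{2s-d}$ such points.

Take two smooth functions supported in the open unit cube. The first has values in $[0,1]$ and equals one on a line segment. The second equals $20$ and $-20$ at the ends of that segment. Rescale both to each selected cube. Let the $h_i$ be the copies of the first, and let $g$ be the sum of the copies of the second. This is a crossing system of margin one.

Put $a^2=c'N/T$. By (16) of Appendix B and the count of audit points,

$$\mathbb E\|f_\theta\|_{\mathcal H}^2+\mathbb E\sum_jf_\theta(p_j)^2\le Ca^2N\ell^{2s-d}\le Cc' .$$

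For small $c'$, we have $a\le T^{-1/4}$ and $\Pr\{f_\theta\in\mathcal F\}\ge0.99$. Moreover, replacing the audit outputs by pure noise changes the joint law of $\theta$ and the data by at most $0.01$ in total variation.

With pure noise in the audit, the detector is an ordinary randomized detector with the same false alarm probability. By Lemma 3, the event

$$\{\text{no alarm},\ f_\theta\in\mathcal F,\ E_T(f_\theta)\ge cN\}$$

therefore has probability at least $0.9-0.37-0.02-0.01-0.01>0.1$ with the actual audit. Fixing a suitable $\theta$ gives $\rho_{T,m}\ge cN$. ■

For Matérn kernels, a preplanned audit thus leaves the order of the cost unchanged until $m$ exceeds order $T^{2s/(2s+d)}$. At $m=T$, the cost is of order $T^{d/(4s)}$. This is polynomially smaller than $R_T$, but still polynomially larger than the cost of detection with fixed inputs.

## VI. CONCLUSIONS

We showed that feedback removes almost all of the worst-case advantage of testing a stored model over learning a new one. Under the stated connectedness and nondegeneracy conditions, the remaining advantage is at most $O(\log\log T)$ for every continuous kernel. For the convex classes of Theorem 3 it is polylogarithmic, apart from the $\sqrt T$ cap that known noise variance provides. These results support the decision in [1] to detect changes with a learned likelihood ratio when inputs are adversarial. It remains open whether the $\log\log T$ factor is necessary for some kernel, and how much can be gained from audit locations chosen after the data are seen.

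## APPENDIX A
### PROOFS OF LEMMAS 1 AND 2

For any predictable sequence $\beta_t$, the variable $\exp(-\frac12\sum\beta_t\xi_t-\frac18\sum\beta_t^2)$ has mean one. By Markov's inequality,

$$\Pr\Big\{\sum_t\beta_t\xi_t<-\tfrac14\sum_t\beta_t^2-8\Big\}\le e^{-4}<0.025 . \tag{15}$$

*Proof of Lemma 1:* Take a predictor whose loss $Q=\sum_t(\hat\mu_t-f(x_t))^2$ always has expectation at most $R_T+1$. Raise an alarm if $L\ge\log10$. Under the null, $\mathbb Ee^L=1$, so the false alarm probability is at most $0.1$. Under $f$,

$$L=\tfrac12(E_T-Q)+\sum_tf(x_t)\xi_t+\sum_t(\hat\mu_t-f(x_t))\xi_t .$$

Apply (15) twice, and apply Markov's inequality to $Q$. With probability at least $0.9$,

$$L\ge E_T/4-15(R_T+1)-16 .$$

This gives the first bound.

For the second, raise an alarm if $\sum_ty_t^2-T>\sqrt{40T}$. By Chebyshev's inequality, $|\sum_t(\xi_t^2-1)|\le\sqrt{40T}$ with probability at least $0.95$, which controls false alarms. Together with (15), it also gives

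$$\sum_ty_t^2-T\ge E_T/2-16-\sqrt{40T}$$

with probability at least $0.9$. ■

*Proof of Lemma 2:* Use the GP prior with covariance $k/\Gamma_T$. Let $\hat\mu_t$ and $\sigma_t^2\le1$ be its posterior mean and variance at $x_t$. The ridge regression identity [19] states that, on every data sequence,

$$\sum_t\frac{(y_t-\hat\mu_t)^2}{1+\sigma_t^2}=\min_{f'\in\mathcal H}\Big\{\sum_t(y_t-f'(x_t))^2+\Gamma_T\|f'\|_{\mathcal H}^2\Big\}.$$

The right side is at most $\sum_t\xi_t^2+\Gamma_T$. Also, $\sum_t\log(1+\sigma_t^2)\le G(T/\Gamma_T)=\Gamma_T$. Taking expectations gives

$$\mathbb E\sum_t\frac{(f(x_t)-\hat\mu_t)^2}{1+\sigma_t^2}\le\Gamma_T+\mathbb E\sum_t\frac{\sigma_t^2}{1+\sigma_t^2}\le2\Gamma_T ,$$

so $R_T\le4\Gamma_T$.

For fixed inputs, let $\Pi$ project onto the eigenvectors of the kernel matrix with eigenvalues above $T/u$. Its rank $r$ is at most $G(u)/\log2$. The vector $\mathbf f=(f(x_t))_t$ satisfies $\|(I-\Pi)\mathbf f\|^2\le T/u$. Apply the second test of Lemma 1 to the $r$ coordinates of $\Pi y$. It detects $\|\Pi\mathbf f\|^2\ge C(1+\sqrt r)$, which proves (4). ■

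## APPENDIX B
### PROOF OF EQUATION 13

We use two consequences of the variational characterization of eigenvalues.

- If every $\phi(x)$ is within squared distance $\delta$ of one $n$-dimensional subspace, then $\sum_{j>n}\lambda_j(C_\nu)\le\delta$ for all $\nu$.
- If $\|f\|_{\mathcal H}^2\le B\|f\|_{L^2(U)}^2$ on an $n$-dimensional subspace, then $G(u)\ge n\log(1+u/B)$.

*Matérn kernel.* Extend functions in $H^s(U)$ linearly and boundedly to a larger torus. Truncating the Fourier series to frequencies below $\ell$ uses $O(\ell^d)$ linear functionals. By the Cauchy–Schwarz inequality, the uniform error is at most $C\ell^{d/2-s}\|f\|_{\mathcal H}$.

Hence $\sum_{j>n}\lambda_j(C_\nu)\le Cn^{1-2s/d}$, and by monotonicity $\lambda_j(C_\nu)\le Cj^{-2s/d}$. Summing $\log(1+u\lambda_j)$ gives $G(u)\le Cu^{d/(2s)}$ for $u\ge1$.

Now let $\beta_i$ be copies of a smooth bump, rescaled to disjoint cubes of side $1/\ell$. Then

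$$\Big\|\sum_ic_i\beta_i\Big\|_{\mathcal H}^2\le C\ell^{2s-d}\sum_ic_i^2. \tag{16}$$

For integer $s$ this follows by scaling, and otherwise by interpolation between $L^2$ and $H^{\lceil s\rceil}$. The squared $L^2$ norm of the same function is of order $\ell^{-d}\sum_ic_i^2$. Taking $\ell=\lceil u^{1/(2s)}\rceil$ gives the lower bound.

*Gaussian kernel.* The functions

$$\varphi_\alpha(x)=\frac{x^\alpha e^{-\|x\|^2/2\vartheta^2}}{\vartheta^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H$ [20]. The sum $\sum_{|\alpha|\ge\ell}\varphi_\alpha(x)^2$ is a Poisson tail probability and is at most $(d/\vartheta^2)^\ell/\ell!$. Therefore

$$G(u)\le\ell^d\log(1+u)+u(d/\vartheta^2)^\ell/\ell! .$$

Taking $\ell=\lceil2\log u/\log\log u\rceil$ gives the upper bound.

The $\ell\times\ell$ Hilbert matrix has least eigenvalue at least $e^{-C\ell}$. On the span of the $\ell^d$ basis functions with $\max_i\alpha_i<\ell$, it follows that $\|f\|_{\mathcal H}^2\le e^{C\ell\log\ell}\|f\|_{L^2(U)}^2$ for $\ell\ge2$. For $\ell=\lfloor c\log u/\log\log u\rfloor$ with small $c$, this factor is at most $\sqrt u$. Thus $G(u)\ge\frac12\ell^d\log u$. ■

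## REFERENCES

[1] R. C. Grande, T. J. Walsh, G. Chowdhary, S. Ferguson, and J. P. How, "Online regression for data with changepoints using Gaussian processes and reusable models," *IEEE Transactions on Neural Networks and Learning Systems*, 2017.

[2] Y. I. Ingster, "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Mathematical Methods of Statistics*, 1993.

[3] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 2002.

[4] Y. I. Ingster and T. Sapatinas, "Minimax goodness-of-fit testing in multivariate nonparametric regression," arXiv:0910.0936, 2009.

[5] V. Avanesov, "Nonparametric change point detection in regression," arXiv:1903.02603, 2019.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[7] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," in *International Conference on Machine Learning*, 2017.

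[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[9] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Conference on Learning Theory*, 2023.

[10] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

[11] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, 1973.

[12] I. Gustavsson, L. Ljung, and T. Söderström, "Identification of processes in closed loop: Identifiability and accuracy aspects," *Automatica*, 1977.

[13] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Allerton Conference on Communication, Control, and Computing*, 2009.

[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *International Conference on Machine Learning*, 2010.

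[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, 1960.

[16] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, 1997.

[17] G. Pisier, "Sur les espaces de Banach K-convexes," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980. See also V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer, 1986, ch. 14.

[18] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 1999.

[19] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theoretical Computer Science*, 2013.

[20] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, 2006.
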